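\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\Ev}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\uf}{\underline f}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sV}{\mathsf V}
\newcommand{\sM}{\mathsf M}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\KL}{KL}

\title{Estimation of Sparse, Strongly Heteroskedastic Vector Autoregressions without a Stability Condition.}
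\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional heteroskedasticity produces polynomial tails in vector autoregressions (VAR), and it can also make them explosive. High dimensional results for such models rely on (a) a stability criterion, (b) mixing, and (c) moment conditions. This paper dispenses with (a) and (b), and uses (c) only to exclude faster than exponential growth. We consider $p$-dimensional VAR(1) models with $s$-sparse rows. The volatility of each series dominates the terms of its conditional mean and responds to the last value of that series; it is otherwise unknown. The standardized innovations are conditionally independent, with bounded, positive, symmetric unimodal densities.

From one trajectory of length $n\gtrsim s\log(pn)$, a polynomial time estimator attains a weighted squared error of order $s\log(pn)/n$ in every row, and the weights are bounded below by the feedback in the volatility network. For ARCH volatility on a directed graph of bounded in-degree, with bounded parameters, edge weights bounded away from zero and a noise moment of any positive order, this determines what can be estimated. If the shortest directed cycle through an edge has length $L+1$, its coefficient is estimated with squared error $C^{L+1}\log(pn)/n$. Once the parameter range is wide enough, no estimator does better than order $\min\{1,2^L/n\}$ in the worst case. Hence a coefficient is consistently estimable throughout the model class if and only if its edge lies on a directed cycle.
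\end{abstract}

\section{Introduction}

In financial, economic and psychological panels, a large value of one series raises the variability of the series that it influences. A basic model for this effect is the system of $p$ stochastic regressions
\begin{gather}\label{model}
Z_{t+1,j}=\sum_{k=1}^pB_{jk}Z_{t,k}+\sigma_{t,j}\,\eta_{t+1,j},\qquad 1\le j\le p,\quad t\ge0,
\end{gather}
where the noise $\eta_{t+1,j}$ is symmetric and the volatility $\sigma_{t,j}$ is determined at time $t$. We observe $Z_0,\dots,Z_n$, possibly with $p\gg n$, and wish to estimate the matrix $B$, whose rows $B_j$ have at most $s$ nonzero entries.

The leading case is the vector double autoregression, in which
\begin{gather}\label{dar}
\sigma_{t,j}^2=1+\sum_{k=1}^pF_{jk}Z_{t,k}^2,\qquad F_{jk}\ge0 .
\end{gather}
It includes VAR models with independent Gaussian random coefficients. The noise is of the same order as the state, which Halder and Michailidis \cite{HM} call \emph{strong} heteroskedasticity. As $F$ increases, the process first loses its moments and then explodes.

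High dimensional theory has concentrated on the stable part of this parameter space. The LASSO is analyzed for stable Gaussian processes in \cite{BM} and for mixing sub-Weibull processes in \cite{WLT}. Truncation handles polynomial tails for stable linear processes with more than two moments \cite{LZ}. It also handles stationary, strongly mixing and possibly heteroskedastic processes with $2+2\epsilon$ moments \cite{WT}. Our starting point is \cite{HM}, where a weighted Huber loss is applied to \eqref{model} under stationarity, a stability criterion, and drift and minorization conditions. For a related model, those authors ask whether their stability criterion can be weakened.

For a single series, the criterion is known to be unnecessary. The dynamic parameters of first order double autoregressive, random coefficient and GARCH models are $\sqrt n$-estimable in the explosive regime too \cite{LL,BHL,FZ,GLL}, because a single series stays comparable to its own volatility. This reason is lost when $p>1$, since different series can grow at different exponential rates. The finite sample theory of multivariate systems without mixing \cite{FTM,SMTJR,SR,ZC} concerns additive noise and does not treat an unknown sparsity pattern. Support recovery for unstable diffusions with multiplicative noise is studied in \cite{CSY} on a finite horizon, with excitation of the design taken as an assumption. We know of no earlier result that says which coefficients of \eqref{model}--\eqref{dar} remain estimable without stability, or how many observations they require.

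Our contributions are the following. They hold under the assumptions of Section \ref{sec:main}: conditionally independent, symmetric, unimodal noise with a bounded positive density; volatility that dominates the terms of the conditional mean and has an own-lag ARCH component; and at most exponential growth.
\begin{enumerate}
\item We construct a polynomial time estimator, with a finite sample confidence ellipsoid, whose weighted squared error is of order $s\log(pn)/n$ in every row once $n\gtrsim s\log(pn)$. No model is fitted to the volatility (Proposition \ref{prop:main}).
\item We bound the weights from below. Feedback in the volatility network forces series to be comparable most of the time, even when they explode (Proposition \ref{prop:vis}).
\item For \eqref{dar} on any graph of bounded in-degree, with parameters in a sufficiently wide bounded range, the worst case cost of estimating a coefficient is exponential in the length of the shortest cycle through its edge. Without a cycle, consistent estimation is impossible (Proposition \ref{prop:cycle}).
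\item If every effect is reciprocated with volatility weight at least $g$, the squared error per row is of order $s\log(pn)/(gn)$. When $gn\ge s^3\log p$ and $p\ge16s$, this is minimax up to the argument of the logarithm (Proposition \ref{prop:recip}). On regular networks, all but a small fraction of the coefficients are estimated at the rate $\sqrt{\log(pn)/n}$, however long the cycles are (Proposition \ref{prop:regular}).
\end{enumerate}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. The function $\clip$ is the projection of $\R$ onto $[-1,1]$. For a probability $\pi$ on a finite set, $\pi[\varphi]$ is the mean of $\varphi$. The symbols $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the number $K$ and the function $\uf$ of Section \ref{sec:main}. Throughout, $n,p\ge2$, $s\ge1$, $0<\delta<1$ and
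\[
\Lambda=s\log(pn/\delta).
\]

\section{Setting Up the Estimator: Preliminaries.}\label{sec:est}

The rows are estimated separately, so we fix $j$ and mostly suppress it. The inputs are $s$, a bound $K\ge1$, and three constants $\theta\in(0,1/32]$, $\tau>0$ and $R\ge1$. The estimator makes one pass through the set $\T$ of odd times in $[1,n-1]$.

At time $t$ it holds a budget $w_t>0$ and, for each $k$, a probability $\pi_{t,k}$ on the grid
\[
\mathcal B=\{0\}\cup\{\pm K(1-1/n)^i:0\le i\le N\},\qquad N=\lceil Kn^2+n\log(K^2pn)\rceil .
\]
The grid contains exponentially small values because these can matter when the regressors are exponentially large. Initially $w_1=1$, $\pi_{1,k}(0)=1-1/(2p)$, and the remaining mass of $\pi_{1,k}$ is uniform.

\subsection{Some Notions on the Weights and the Score.}

Let $h_t$ be the smallest $h\ge R(1+|Z_{t,j}|)$ such that
\begin{gather}\label{scale}
\sum_{k=1}^p\pi_{t,k}\bigl[(\beta Z_{t,k}/h)^2\wedge1\bigr]\le\frac1{32},
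\end{gather}
where $\beta$ is the grid variable. Put $x_{t,k}=Z_{t,k}/h_t$ and $y_t=Z_{t+1,j}/h_t$. Thus $1/h_t$ is a weight in the spirit of \cite{Mal,Ling}, driven by the series itself and by the regressors currently believed to matter.

Let $a_{t,k}$ be the smallest median of $\pi_{t,k}$, and set
\begin{gather*}
e_{t,k}(\beta)=\clip\bigl((\beta-a_{t,k})x_{t,k}\bigr),\qquad
\bar e_{t,k}=\pi_{t,k}[e_{t,k}],\qquad
d_{t,k}(\beta)=e_{t,k}(\beta)-\bar e_{t,k},\\
V_{t,k}=\pi_{t,k}[d_{t,k}^2],\qquad V_t=\sum_kV_{t,k},\qquad
\hat y_t=\sum_k(a_{t,k}x_{t,k}+\bar e_{t,k}).
\end{gather*}
With $\kappa_t=1+|\hat y_t|$, define the \emph{score}, the \emph{alarm} and the \emph{step size} by
\[
\psi_t=\frac{\sign(y_t-\hat y_t)}{\kappa_t}\,\one\{|y_t-\hat y_t|\le2\kappa_t\},\qquad
\ell_t=\one\{|y_t|>\tau\},\qquad
\omega_t=\frac{w_t}{w_t+V_t}.
\]
The state is updated by
\begin{gather}
\pi'_{t,k}(\beta)=\pi_{t,k}(\beta)\Bigl\{1+\omega_t\theta\psi_t\,d_{t,k}(\beta)+\frac{\omega_t}{16}(\ell_t-\theta^2)\bigl(d_{t,k}(\beta)^2-V_{t,k}\bigr)\Bigr\},\label{update}\\
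w_{t+2}=w_t-\tfrac12\,\omega_tV_t(\ell_t-\theta^2/6).\label{budget}
\end{gather}
The factor in braces lies in $[1/2,3/2]$ and has mean one, so $\pi'_{t,k}$ is a probability. Since $\omega_tV_t\le w_t$, the budget stays positive.

The score term moves mass toward coefficients that explain the residual. An alarm suggests that $h_t$ was too small for the current volatility. The last term of \eqref{update} then spreads the probabilities out, and \eqref{budget} charges this to the budget.

\subsection{Some Notions on Sparsity.}

If $\sum_k\pi'_{t,k}(\beta\ne0)\le3s$, set $\pi_{t+2,k}=\pi'_{t,k}$. Otherwise, for every $k$, divide the mass of each nonzero grid point by $3$ and renormalize to obtain $\pi_{t+2,k}$. The update \eqref{update} multiplies the odds of $\{\beta\neq0\}$ by at most $3$, so by induction
\begin{gather}\label{mass}
\sum_k\pi_{t,k}(\beta\ne0)\le3s\qquad\text{for all }t .
\end{gather}
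The output is
\begin{gather}\label{estimator}
\hat I_{jk}=\sum_{t\in\T}\omega_t(x_{t,k}^2\wedge1),\qquad
\hat B_{jk}=\frac1{\hat I_{jk}}\sum_{t\in\T}\omega_t(x_{t,k}^2\wedge1)\,a_{t,k}.
\end{gather}
The left side of \eqref{scale} is piecewise linear in $h^{-2}$, so $h_t$ is found by sorting. The whole procedure takes a number of arithmetic operations, comparisons and square roots that is polynomial in $n$ and $p$, with a degree that does not depend on $s$.

\begin{remark}
The score term of \eqref{update} is the Prod update of \cite{CMS}. Turning its second order regret bound into a fast rate is an idea from \cite{GSE}, and running such a method coordinate by coordinate appears in \cite{EK}. The division by $3$ is a crude form of the Bregman projection of \cite{HW}. The scale \eqref{scale}, the alarm and the budget are introduced here to cope with unknown volatility and unbounded regressors.
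\end{remark}

\subsection{Some Notions on Temporal Dependence: Visibility.}

Without stationarity, the role of the mixing coefficients is taken by a property of the realized path.

\begin{definition}
The \emph{visibility} $\nu_{jk}$ of series $k$ in equation $j$ is the largest $\nu\in[0,1]$ such that $Z_{t,k}^2\ge\nu\,\sigma_{t,j}^2$ for at least $3n/4$ of the times $t\in\{1,\dots,n\}$.
\end{definition}

\section{Why is a Sequential Procedure Used?}

A penalized $M$-estimator is analyzed by bounding its gradient at the truth and proving a restricted eigenvalue condition. In \cite{HM} the gradient is controlled by a weight $\mathfrak w\le1$ with $\|\mathfrak w(x)x\|\le b_M$, and the curvature is proportional to the smallest eigenvalue of a matrix dominated by $\E[\mathfrak w^3(x)xx^\top]$. That matrix has trace at most $b_M^2$, so its smallest eigenvalue is at most $b_M^2/p$. The loss is worse in an explosive system, where such a weight is set by the fastest growing series. Truncating the regressors one at a time avoids this problem, but it changes the regression function. Moreover, the sample Gram matrix need not have a population counterpart.

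One feature survives. Under strong heteroskedasticity, the newest innovation of each series is as large as its conditional mean. The signs of the regressors therefore remain partly random, whatever their magnitudes. This gives curvature in any direction chosen one step in advance. A sequential procedure needs nothing more, because its current error is such a direction.

Randomness of the signs cannot help with a regressor that is negligible against the volatility of the response. This is why visibility enters the bounds. The lower bounds of Section \ref{sec:ex} show that it cannot be dropped.

\section{The Main Results.}\label{sec:main}

Let $Z_t$ and $\sigma_{t,j}$ be adapted to a filtration $(\F_t)$ and satisfy \eqref{model}. Fix $K\ge1$ and a function $\uf:\R\to(0,\infty)$. We assume the following for all $t\ge0$ and all $j$.
\begin{enumerate}
\item\label{A1}\textbf{Noise.} Given $\F_t$, the variables $\eta_{t+1,1},\dots,\eta_{t+1,p}$ are independent. Each has an even density $f$ that is nonincreasing on $[0,\infty)$ and satisfies $\uf\le f\le K$. The density may depend on $t$, on $j$ and on the past.
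\item\label{A2}\textbf{Sparsity and strong heteroskedasticity.} We have $\|B_j\|_0\le s$, $\max_k|B_{jk}|\le K$ and
\[
\sum_k|B_{jk}Z_{t,k}|\le K\sigma_{t,j}.
\]
\item\label{A3}\textbf{Volatility network.} For an unknown nonnegative matrix $F$ with $F_{jj}\ge1/K$,
\[
\sigma_{t,j}^2\ge1+\sum_kF_{jk}Z_{t,k}^2 .
\]
\end{enumerate}
The only upper bound on the volatility is the \emph{growth event}
\[
\Ev=\bigl\{\sigma_{t,j}\le e^{Kn}\text{ for all }0\le t\le n,\ 1\le j\le p\bigr\}.
\]

\begin{remark}
Assumption \ref{A1} covers Gaussian, Student and symmetric stable noise. Assumption \ref{A2} bounds the ratio of conditional mean to volatility. Given Assumption \ref{A3}, its last part follows from $\sum_kB_{jk}^2/F_{jk}\le K^2$ by the Cauchy--Schwarz inequality, with $0/0=0$. Assumption \ref{A3} is one-sided, so GARCH terms, leverage effects and latent volatility factors may be present. The matrix $F$ need not be sparse. Since $K$ is arbitrary, none of these conditions forces stability.
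\end{remark}

\begin{proposition}[Estimation without stability]\label{prop:main}
There are constants $\theta,\tau,R,C_*,C,c$, depending only on $K$ and $\uf$, for which the following holds under Assumptions \ref{A1}--\ref{A3}, with probability at least $1-\delta-\Prob(\Ev^c)$. The estimator \eqref{estimator} satisfies
\begin{gather}\label{ellipsoid}
\max_j\sum_k\hat I_{jk}(\hat B_{jk}-B_{jk})^2\le C_*\Lambda .
\end{gather}
If $n\ge C\Lambda$, then also $\hat I_{jk}\ge cn\nu_{jk}$ for all $j,k$, and hence
\begin{gather}\label{oracle}
\max_j\sum_k\nu_{jk}(\hat B_{jk}-B_{jk})^2\le C\,\frac{s\log(pn/\delta)}n .
\end{gather}
\end{proposition}

\begin{proposition}[Lower bounds on visibility]\label{prop:vis}
Under Assumptions \ref{A1}--\ref{A3}, the following hold simultaneously with probability at least $1-pe^{-n}-\Prob(\Ev^c)$.
\begin{enumerate}
\item[(a)] \emph{Moderate volatility.} If $\sigma_{t,j}\le\bar\sigma$ for at least $7n/8$ of the times $1\le t\le n$, then $\nu_{jk}\ge c/\bar\sigma^2$ for all $k$.
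\item[(b)] \emph{Feedback.} For all $j,k$ and all integers $0\le L\le n/8$,
\[
\nu_{jk}\ge1\wedge c^{L+1}(F^L)_{kj}.
\]
\item[(c)] \emph{Balance.} For every doubly stochastic matrix $P$ with $P\le KF$ entrywise,
\[
\frac1p\sum_{j,k}P_{jk}\log\frac1{\nu_{jk}}\le C .
\]
\end{enumerate}
\end{proposition}

\begin{remark}
Part (a) and \eqref{oracle} give $\|\hat B_j-B_j\|\le C\bar\sigma\sqrt{s\log(pn/\delta)/n}$. For $n$ polynomial in $p$, this is the rate sought in \cite{HM}, with no mixing factor and no hidden dependence on $p$. If $\Prob(\sigma_{t,j}>\bar\sigma)\le\epsilon$ for all $t$, as in a stationary model with $\bar\sigma$ large, then Markov's inequality gives the hypothesis of (a) for row $j$ with probability at least $1-8\epsilon$.
\end{remark}

\begin{remark}
The indices in (b) are reversed. The effect of $k$ on $j$ is visible when shocks to $j$ find their way back into the volatility of $k$. The proof rests on a simple observation. A log-volatility cannot fall quickly and its net rise is $O(n)$, so its total variation is $O(n)$. This resembles the tightness argument of Dekking and Host \cite{DH} for branching random walks. Part (c) adds a finite form of the mass transport principle \cite[Chapter 8]{LP}.
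\end{remark}

\begin{remark}
The numbers $\hat I_{jk}$ are computed from the data. Therefore \eqref{ellipsoid} gives simultaneous confidence ellipsoids, whatever the visibilities are. It also gives a selection rule. On the event \eqref{ellipsoid}, the estimator
\begin{gather}\label{threshold}
\tilde B_{jk}=\hat B_{jk}\,\one\{\hat I_{jk}\hat B_{jk}^2>C_*\Lambda\}
\end{gather}
vanishes wherever $B$ does. By the triangle inequality, it satisfies
\begin{gather}\label{entry}
\hat I_{jk}(\tilde B_{jk}-B_{jk})^2\le4C_*\Lambda\qquad\text{for all }j,k .
\end{gather}
\end{remark}

\section{Examples.}\label{sec:ex}

\begin{example}[VAR models with ARCH or GARCH noise]\label{ex:garch}
Let the noise satisfy Assumption \ref{A1} and $\E[|\eta_{t+1,j}|^\alpha\mid\F_t]\le K$ for some $\alpha\in(0,2]$. For $t\ge1$, let
\[
\sigma_{t,j}^2=1+\sum_kF_{jk}Z_{t,k}^2+\sum_kG_{jk}\sigma_{t-1,k}^2,
\]
with $F,G$ nonnegative. Suppose that, for every $j$,
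\[
\|B_j\|_0\le s,\qquad F_{jj}\ge\frac1K,\qquad
\sum_k\frac{B_{jk}^2}{F_{jk}}\le K,\qquad
\sum_k\bigl(F_{jk}^{\alpha/2}+G_{jk}^{\alpha/2}\bigr)\le K .
\]
The initial values are arbitrary, subject to $1+\sum_kF_{jk}Z_{0,k}^2\le\sigma_{0,j}^2\le e^{2n}$. The case $G=0$ is the first strongly heteroskedastic VAR of \cite[Example 5.3]{HM}, with diagonal quadratic forms and without the stability criterion.

By Lemma \ref{lem:growth}, the assumptions of Section \ref{sec:main} hold with a larger constant $K'=K'(K,\alpha)$, and $\Prob(\Ev^c)\le pe^{-n}$. In this section the estimator is run with $K'$, and constants may also depend on $\alpha$.

\begin{proposition}\label{prop:recip}
Let $0<g\le1$. Consider the models of this example in which $F_{kj}\ge g$ whenever $B_{jk}\ne0$.
\begin{enumerate}
\item[(a)] Put $\check B_{jk}=\hat B_{jk}\one\{\hat I_{jk}\ge cgn\}$. If $n\ge C\Lambda$, then with probability at least $1-\delta$,
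\[
\max_j\|\check B_j-B_j\|^2\le C\,\frac{s\log(pn/\delta)}{gn}.
\]
\item[(b)] Let the noise be standard Gaussian, $\alpha=2$, $K\ge25$, $p\ge16s$ and $gn\ge s^3\log p$. For every estimator $B^\dagger$ there is such a model, with $G=0$ and $Z_0=0$, in which
\[
\Prob\Bigl(\|B_1^\dagger-B_1\|^2\ge\frac{s\log(p/s)}{1600\,gn}\Bigr)\ge\frac17 .
\]
\end{enumerate}
\end{proposition}
\end{example}

\begin{example}[Double autoregressions and random coefficients on a graph]\label{ex:graph}
Let $\mathcal G$ be a directed graph on $\{1,\dots,p\}$ that contains all loops and has in-degrees at most $d$, loops included. Consider \eqref{model}--\eqref{dar}, with noise and initial values as in Example \ref{ex:garch}. Suppose that $1/K\le F_{jk}\le K$ and $|B_{jk}|\le K$ when $k\to j$ is an edge, and that $F_{jk}=B_{jk}=0$ otherwise. This is a case of Example \ref{ex:garch} with $s=d$ and a constant depending on $K$ and $d$. The estimator is not told the graph.

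The random coefficient model $Z_{t+1}=(B+\Gamma_{t+1})Z_t+\varepsilon_{t+1}$ has this form when the entries $\Gamma_{t,jk}\sim N(0,F_{jk})$ and $\varepsilon_{t,j}\sim N(0,1)$ are independent. Multiplying each row of $(\Gamma_t,\varepsilon_t)$ by a suitable independent random scale gives Student noise with any number of degrees of freedom.

For an edge $k\to j$, let $L_{jk}\in\{0,1,\dots,\infty\}$ be the length of the shortest directed path from $j$ back to $k$.

\begin{proposition}[The cycle law]\label{prop:cycle}
Let $\mathcal G$ be any such graph.
\begin{enumerate}
\item[(a)] There is $C=C(K,\uf,\alpha,d)$ such that, if $n\ge C\log(pn/\delta)$, the following holds with probability at least $1-\delta$. The estimator \eqref{threshold} vanishes wherever $B$ does, and for every edge $k\to j$,
\[
(\tilde B_{jk}-B_{jk})^2\le C^{L_{jk}+1}\,\frac{\log(pn/\delta)}n .
\]
\item[(b)] Let the noise be standard Gaussian, $Z_0=0$ and $K\ge(4d+4)^4$. For every edge $k\to j$ with $k\ne j$, there are two models on $\mathcal G$ with the same $F$ such that every estimator $B^\dagger$ satisfies, in one of them,
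\[
\Prob\Bigl((B_{jk}^\dagger-B_{jk})^2\ge\frac1{16}\min\Bigl\{1,\frac{2^{L_{jk}}}n\Bigr\}\Bigr)\ge\frac14 .
\]
If $L_{jk}=\infty$, the two models do not depend on $n$.
\end{enumerate}
\end{proposition}

Thus, in the setting of (b), a coefficient can be estimated consistently throughout the class exactly when its edge lies on a directed cycle. If every edge is reciprocated, then $L_{jk}\le1$, and $O(\log p)$ observations determine all of $B$ to any fixed entrywise accuracy.

Part (a) also shows that, for fixed $p$, the eigenvalues of $B$ are consistently estimable on \emph{every} graph. Indeed, $B$ and $\tilde B$ are both block triangular with respect to the strongly connected components of $\mathcal G$, and every edge inside a component has $L_{jk}<p$.
\end{example}

\begin{example}[Regular networks with long cycles]
Proposition \ref{prop:cycle}(b) shows that any one edge without a short cycle can be made hard. On a regular network, most edges cannot be hard in the same model.

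\begin{proposition}\label{prop:regular}
In Example \ref{ex:garch}, suppose that $B$ is supported on a directed graph whose in-degrees and out-degrees all equal $s$, and that $F_{jk}\ge1/(Ks)$ on its edges. If $n\ge C\Lambda$, then with probability at least $1-\delta$ the following holds. For every $\epsilon\in(0,1)$, all but a fraction $\epsilon$ of the edges satisfy
\[
(\hat B_{jk}-B_{jk})^2\le e^{C/\epsilon}\,\frac{\log(pn/\delta)}n .
\]
\end{proposition}
\end{example}

\section{Discussion}

For the strongly heteroskedastic models considered here, stability is one of several ways to keep the regressors visible. Short feedback loops also do so, and a balanced network does so for most edges. A single polynomial time estimator benefits from whichever of these is present.

The results have limits. Assumption \ref{A2} excludes homoskedastic models, and Assumption \ref{A1} excludes contemporaneously correlated noise such as BEKK. We treat one lag and elementwise sparsity only. The tuning constants require knowledge of $K$, $\uf$ and $s$. The constants produced by the proof are very large, and we make no claim about numerical performance. The upper bounds contain $\log(pn)$ where the lower bound has $\log(p/s)$, and the two bases in Proposition \ref{prop:cycle} differ. Finding the exact base for a given model, and estimating $F$ under comparable assumptions, are left open.

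\appendix

\section{Auxiliary Bounds.}

The first lemma is a standard martingale form of Bernstein's inequality.

\begin{lemma}\label{lem:mart}
Let $Y_1,\dots,Y_m$ be adapted with $|Y_i|\le b$, and let $\E_{i-1}$ denote conditional expectation given the past. For $0<\lambda\le1/b$ and $x>0$, with probability at least $1-e^{-x}$,
\[
\sum_i(\E_{i-1}Y_i-Y_i)\le\lambda\sum_i\E_{i-1}Y_i^2+x/\lambda .
\]
If also $Y_i\ge0$, then each of the following has probability at least $1-e^{-x}$:
\[
\sum_iY_i\le2\sum_i\E_{i-1}Y_i+4bx,\qquad \sum_i\E_{i-1}Y_i\le2\sum_iY_i+4bx .
\]
\end{lemma}

\begin{proof}
Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we have $\E_{i-1}e^{-\lambda Y_i}\le\exp(-\lambda\E_{i-1}Y_i+\lambda^2\E_{i-1}Y_i^2)$. Apply Markov's inequality to the resulting supermartingale. For the second claim, apply the first to $\pm Y_i$ with $\lambda=1/(2b)$ and use $Y_i^2\le bY_i$.
\end{proof}

For $t\ge1$, define
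\[
\xi_{t,j}=\Bigl(\log\frac{\sigma_{t-1,j}}{|Z_{t,j}|}\Bigr)^+,\qquad
J_{t,j}=\Bigl(\log\frac{\sigma_{t,j}}{\sigma_{t-1,j}}\Bigr)^+ .
\]

\begin{lemma}\label{lem:tv}
Under Assumptions \ref{A1} and \ref{A3}, there is $C_1=C_1(K)$ such that on $\Ev$, outside an event of probability $pe^{-n}$,
\begin{gather}\label{tv}
\sum_{t=1}^n(\xi_{t,j}+J_{t,j})\le C_1n\qquad\text{for all }j .
\end{gather}
\end{lemma}

\begin{proof}
The conditional density of $Z_{t,j}/\sigma_{t-1,j}$ is at most $K$. Hence $\Prob(\xi_{t,j}>u\mid\F_{t-1})\le2Ke^{-u}$ for $u\ge0$, and $\E[e^{\xi_{t,j}/2}\mid\F_{t-1}]\le1+2K$. By Markov's inequality, outside an event of probability $pe^{-n}$ we have $\sum_t\xi_{t,j}\le2n(1+\log(1+2K))$ for all $j$.

Assumption \ref{A3} gives $\sigma_{t,j}\ge K^{-1/2}|Z_{t,j}|\ge K^{-1/2}e^{-\xi_{t,j}}\sigma_{t-1,j}$. So the decrease of $\log\sigma_{t,j}$ at time $t$ is at most $\frac12\log K+\xi_{t,j}$. On $\Ev$, its net increase over $[0,n]$ is at most $Kn$. Therefore $\sum_tJ_{t,j}\le Kn+\frac n2\log K+\sum_t\xi_{t,j}$.
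\end{proof}

\begin{lemma}\label{lem:growth}
In Example \ref{ex:garch}, there is $K'=K'(K,\alpha)$ such that, with $K'$ in place of $K$, Assumptions \ref{A1}--\ref{A3} hold and $\Prob(\Ev^c)\le pe^{-n}$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\sum_k|B_{jk}Z_{t,k}|\le\sqrt K\sigma_{t,j}$. Also $B_{jk}^2\le KF_{jk}\le K^{1+2/\alpha}$. This gives the assumptions.

Let $M_t=\max_j\E\sigma_{t,j}^\alpha\ge1$. Since $|Z_{t,k}|\le\sigma_{t-1,k}(\sqrt K+|\eta_{t,k}|)$, we have $\E|Z_{t,k}|^\alpha\le4KM_{t-1}$. Subadditivity of $u\mapsto u^{\alpha/2}$ yields $M_t\le1+4K^2M_{t-1}\le5K^2M_{t-1}$, and $M_0\le e^{\alpha n}$. Therefore $\Prob(\Ev^c)\le pn(5K^2)^ne^{\alpha n(1-K')}$, which is at most $pe^{-n}$ for $K'$ large.
\end{proof}

\section{Proofs of Propositions.}

\subsection{Proof of Proposition \ref{prop:main}.}

Fix $j$ and write $b=B_j$. Steps 1 and 2 are deterministic. Step 3 averages over the response, Step 4 averages over the regressors, and Steps 5--7 assemble the bounds. Sums over $t$ run over $\T$, and $t$ is dropped when it is fixed. Since only odd times are used, $\pi_{t,k}$, $a_{t,k}$ and $w_t$ are $\F_{t-1}$-measurable. We set
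\[
c_1=\uf(1)\le\frac12,\qquad\varsigma_0=c_1\wedge\frac1{16K},\qquad\tau=\frac{\varsigma_0}{4K},
\]
and require $\theta\le1/(1024K^2)$. The constant $\theta$ is fixed in Step 5, and $R$ in Step 7.

\medskip\noindent
\textbf{Step 1. Rounding and elementary bounds.}
Let $b_k^\circ$ be $b_k$ rounded toward zero in $\mathcal B$. Then
\begin{gather}\label{round}
|b_k^\circ|\le|b_k|,\qquad|b_k-b_k^\circ|\le\frac{|b_k|}n+\frac{e^{-Kn}}{Kpn}.
\end{gather}
Put $\rho_t=|(b-b^\circ)^\top Z_t|/\sigma_{t,j}$. On $\Ev$ we have $|Z_{t,k}|\le\sqrt Ke^{Kn}$. As $\sigma_{t,j}\ge1$, it follows that $\rho_t\le2K/n$ on $\Ev$. Define
\[
e_k^\circ=e_k(b_k^\circ),\qquad d_k^\circ=d_k(b_k^\circ),\qquad D=\sum_kd_k^\circ,\qquad Q=\sum_k(d_k^\circ)^2 .
\]

We first claim that
\begin{gather}\label{basic}
\sum_ka_k^2x_k^2\le\frac1{16},\qquad V\le\frac18,\qquad\bar e_k^2\le V_k\le\pi_k[e_k^2]\le2V_k .
\end{gather}
Let $T_k=\pi_k[(\beta x_k)^2\wedge1]$, so that $\sum_kT_k\le1/32$. Since $\pi_k(|\beta|\ge|a_k|)\ge1/2$, we have $a_k^2x_k^2\wedge1\le2T_k<1$, which gives the first bound. The second follows from $V_k\le\pi_k[(e_k-e_k(0))^2]\le4T_k$. Finally, $\{e_k>0\}$ and $\{e_k<0\}$ each have mass at most $1/2$. By Cauchy--Schwarz, $\bar e_k^2\le\frac12\pi_k[e_k^2]$, which gives the third.

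From $(d_k^\circ)^2+V_k=\pi_k[(e_k-e_k^\circ)^2]$ and \eqref{basic},
\begin{gather}\label{equiv}
\tfrac12\bigl((d_k^\circ)^2+V_k\bigr)\le(e_k^\circ)^2+\pi_k[e_k^2]\le4\bigl((d_k^\circ)^2+V_k\bigr).
\end{gather}
By \eqref{mass}, at most $7s$ indices have $a_k\ne0$ or $b_k^\circ\ne0$. For any other index, $e_k(0)=0$ and $(d_k^\circ)^2=\bar e_k^2\le2V_k\,\pi_k(\beta\ne0)$. Hence $\sum_k|d_k^\circ|\le\sqrt{7sQ}+\sqrt{6sV}$. Using $|d_k^\circ|\le2$ as well, we obtain
\begin{gather}\label{l1}
\Bigl(\sum_k|d_k^\circ|\Bigr)^2\le13s(Q+V),\qquad Q+V\le29s .
\end{gather}

\medskip\noindent
\textbf{Step 2. A pathwise inequality.}
Consider the potential $\Psi_t=-\sum_k\log\pi_{t,k}(b_k^\circ)\ge0$. Initially $\Psi_1\le1+s\log(2p|\mathcal B|)\le C\Lambda$.

The division by $3$ does not increase the potential. To see this, multiply the nonzero masses by $e^{-\mu}$ and renormalize, for $0\le\mu\le\log3$. The derivative of the potential in $\mu$ is $\|b^\circ\|_0$ minus the total nonzero mass. That mass starts above $3s$ and falls by a factor of at most $3$, so the derivative is nonpositive.

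Write the factor in \eqref{update} at $\beta=b_k^\circ$ as $1+u_k$. Then $\log(1+u_k)\ge u_k-u_k^2$, since $|u_k|\le1/2$. Moreover $|\psi|\le1$, $\omega\le1$, $(\ell-\theta^2)^2\le\ell+\theta^2$ and $|(d_k^\circ)^2-V_k|\le4$, so
\[
u_k^2\le2\omega\theta^2(d_k^\circ)^2+\frac\omega{32}(\ell+\theta^2)\bigl((d_k^\circ)^2+V_k\bigr).
\]
Summing over $k$ gives
\[
32(\Psi_t-\Psi_{t+2})\ge\omega_t\bigl\{32\theta\psi_tD_t+(\ell_t-67\theta^2)Q_t+(\theta^2-3\ell_t)V_t\bigr\}.
\]
Because the budget starts at $1$ and stays positive, $\sum_t\omega_tV_t(\ell_t-\theta^2/6)\le2$. Put
\[
Y_t=\omega_t(32\theta\psi_tD_t+\ell_tQ_t),\qquad\sQ=\sum_t\omega_tQ_t,\qquad\sV=\sum_t\omega_tV_t .
\]
Summing over $t$, we conclude that
\begin{gather}\label{path}
\sum_tY_t+\tfrac12\theta^2\sV\le67\theta^2\sQ+32\Psi_1+6 .
\end{gather}

\medskip\noindent
\textbf{Step 3. A drift bound that holds for every volatility.}
We show that
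\begin{gather}\label{drift}
\E[Y_t\mid\F_t]\ge c_1\theta\,\omega_t(D_t^2\wedge Q_t)-\rho_t .
\end{gather}
Let $\varsigma=\sigma_{t,j}/h_t$ and $\Delta=b^\top x-\hat y$. Then $y-\hat y=\Delta+\varsigma\eta_{t+1,j}$ and $\sum_k|b_kx_k|\le K\varsigma$. By the definitions,
\[
\Delta-D=(b-b^\circ)^\top x+\sum_k\bigl\{(b_k^\circ-a_k)x_k-\clip\bigl((b_k^\circ-a_k)x_k\bigr)\bigr\}.
\]
Since $|a_kx_k|\le1$, the $k$th term of the last sum is at most $|b_kx_k|$ in absolute value. Let $\mathcal C$ be the event that some term is nonzero. On $\mathcal C$, some $k$ has $|e_k^\circ|=1$. As $|\bar e_k|\le1/2$, this forces $Q\ge1/4$. Thus
\begin{gather}\label{mismatch}
|\Delta-D|\le\varsigma(\rho+4KQ\one_{\mathcal C}).
\end{gather}

Let $f_\varsigma\le K/\varsigma$ be the conditional density of $\varsigma\eta_{t+1,j}$. The conditional mean of the score is
\begin{gather}\label{meanscore}
\bar\psi=\frac1\kappa\int_0^{2\kappa}\bigl\{f_\varsigma(u-\Delta)-f_\varsigma(u+\Delta)\bigr\}\,du .
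\end{gather}
Symmetry and unimodality give $\bar\psi\Delta\ge0$, and clearly $|\bar\psi|\le2K/\varsigma$. By \eqref{mismatch},
\begin{gather}\label{psiD}
\bar\psi D\ge|\bar\psi\Delta|-2K\rho-8K^2Q\one_{\mathcal C}.
\end{gather}

\emph{Suppose that $\varsigma>\varsigma_0$.} Then $\Prob(\ell=0\mid\F_t)\le2\tau K/\varsigma\le1/2$. By \eqref{psiD},
\[
\E[32\theta\psi D+\ell Q\mid\F_t]\ge\bigl(\tfrac12-256K^2\theta\bigr)Q-64K\theta\rho\ge\tfrac14Q-\rho,
\]
which implies \eqref{drift}.

\emph{Suppose that $\varsigma\le\varsigma_0$.} Then $\sum_k|b_kx_k|\le1/16$. By \eqref{basic}, the event $\mathcal C$ fails, and $\sqrt Q\le\frac1{16}+\frac14+\frac1{\sqrt8}<1$. Also $|\Delta|\le\kappa\le2+|\Delta|$. Rearranging \eqref{meanscore},
\[
\kappa|\bar\psi|=\int_{-|\Delta|}^{|\Delta|}\bigl\{f_\varsigma(u)-f_\varsigma(2\kappa+u)\bigr\}\,du .
\]
The integrand is nonnegative because $2\kappa+u\ge\kappa\ge|u|$. For $|u|\le\varsigma$ we have $f_\varsigma(u)\ge c_1/\varsigma\ge1$. On the other hand $f_\varsigma(2\kappa+u)\le f_\varsigma(1)\le1/2$, as for any symmetric unimodal density. So the integrand is at least $c_1/(2\varsigma)$ for $|u|\le\varsigma\wedge|\Delta|$, and $\kappa|\bar\psi|\ge c_1(|\Delta|\wedge1)$. Consequently, using \eqref{mismatch} in the last step,
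\[
|\bar\psi\Delta|\ge\frac{c_1|\Delta|(|\Delta|\wedge1)}{2+|\Delta|}\ge\frac{c_1}3(\Delta^2\wedge1)\ge\frac{c_1}3(D^2\wedge Q)-\rho .
\]
Together with \eqref{psiD}, $\ell Q\ge0$ and $32\theta(1+2K)\le1$, this proves \eqref{drift}.

\medskip\noindent
\textbf{Step 4. The signs of the regressors provide curvature.}
We show that for each $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, $K$ and $\uf$, such that
\begin{gather}\label{excite}
\E[\omega_tQ_t\mid\F_{t-1}]\le C_\varepsilon\,\E[\omega_t(D_t^2\wedge Q_t)\mid\F_{t-1}]+\varepsilon\,\E[\omega_tV_t\mid\F_{t-1}].
\end{gather}
In this step all expectations are conditional on $\F_{t-1}$.

The variables $\zeta_k=Z_{t,k}/\sigma_{t-1,k}$ are independent. By Assumption \ref{A2}, $\zeta_k$ is $\eta_{t,k}$ shifted by a constant of absolute value $m_k\le K$. If $f_k$ is the density of $\eta_{t,k}$, then $z_k=|\zeta_k|$ has density
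\[
g_k(z)=f_k(z-m_k)+f_k(z+m_k),\qquad z>0 .
\]
Given $\mathbf z=(z_1,\dots,z_p)$, the signs of the $\zeta_k$ are independent. The rarer sign of $\zeta_k$ has probability $q_k=f_k(z_k+m_k)/g_k(z_k)$. Since $\clip$ is odd, $h$, $V_k$, $Q$ and $\omega$ are functions of $\mathbf z$, and $d_k^\circ$ is $\sign(\zeta_k)$ times a function of $\mathbf z$.

\emph{Averaging over the signs.} Generate the $k$th sign as a fair coin with probability $2q_k$, and as the likelier sign otherwise. Given $\mathbf z$ and the set $U$ of fair coins, $D$ is a constant plus a Rademacher sum $S$ with variance $Q_U=\sum_{k\in U}(d_k^\circ)^2\le Q$. The fourth moment of $S$ is at most $3Q_U^2$. By the Paley--Zygmund inequality, $S^2\ge Q_U/4$ with probability at least $3/16$. By symmetry of $S$, $D^2\ge Q_U/4$ with probability at least $3/32$. Averaging over $U$ and $\mathbf z$,
\begin{gather}\label{pz}
\E[\omega(D^2\wedge Q)]\ge\frac3{64}\sum_k\E[\omega q_k(d_k^\circ)^2].
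\end{gather}
It remains to remove the factors $q_k$, which can be small when $z_k$ is large.

\emph{A doubling property.} Fix $k$ and the other magnitudes, and regard $\phi=\omega((d_k^\circ)^2+V_k)$ as a function of $z=z_k$. We claim that
\begin{gather}\label{doubling}
\phi(z')\le2^{16}\phi(z)\qquad\text{whenever }z\le z'\le8z .
\end{gather}
Let primes denote values at $z'$. The scale $h'$ is feasible in the definition of $h$, and $8h$ is feasible in the definition of $h'$. Hence $h\le h'\le8h$, also when $k=j$. Every $|x_i|$ therefore changes by a factor in $[1/8,8]$, and every $e_i(\beta)^2$ by a factor in $[1/64,64]$. By \eqref{basic}, $V'\ge V/128$, so $\omega'\le128\,\omega$. By \eqref{equiv}, $(d_k^\circ)^2+V_k$ grows by a factor of at most $8\cdot64$. This proves \eqref{doubling}.

\emph{Averaging over one magnitude.} Write $f=f_k$, $m=m_k$ and $z_0=2^{19}K/\varepsilon$. For $z\le z_0$,
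\[
g_k(z)\le\frac{2K}{\uf(z_0+K)}\,f(z+m).
\]
For $z>z_0$, write $g_k(z)=2f(z+m)+r(z)$, where $r(z)=f(z-m)-f(z+m)\ge0$. If $u\ge z_0$, then $u/2+m\le u-m$, and unimodality gives
\[
\int_u^{2u}r(z)\,dz\le\int_{u-m}^{u+m}f(z)\,dz\le2Kf(u-m)\le\frac{8K}u\int_{u/4}^{u/2}f(z+m)\,dz .
\]
By \eqref{doubling} and the choice of $z_0$,
\[
\int_u^{2u}\phi(z)r(z)\,dz\le\varepsilon\int_{u/4}^{u/2}\phi(z)f(z+m)\,dz .
\]
Sum this over $u=z_0,2z_0,4z_0,\dots$; the intervals on the right do not overlap. Since $f(z+m)=q_kg_k(z)$, the two ranges of $z$ together give
\[
\E[\omega(d_k^\circ)^2]\le\Bigl(\frac{2K}{\uf(z_0+K)}+3\Bigr)\E[\omega q_k(d_k^\circ)^2]+\varepsilon\,\E[\omega V_k].
\]
Summing over $k$ and using \eqref{pz} proves \eqref{excite}.

\medskip\noindent
\textbf{Step 5. Combine the bounds.}
Let $\sM=\sum_t\omega_t(D_t^2\wedge Q_t)$. We apply Lemma \ref{lem:mart} four times, with $x=\log(8p/\delta)$. Over all rows, the total failure probability is at most $\delta/2$.

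Since $32\theta\le1$ and $Q\le2\sum_k|d_k^\circ|$, we have $|Y|\le3\omega\sum_k|d_k^\circ|$. By \eqref{l1}, $|Y_t|\le60s$ and $Y_t^2\le117s\,\omega_t(Q_t+V_t)$. Apply the lemma along $\F_1,\F_3,\dots$ with $\lambda=\theta^2/(1000s)$. By \eqref{drift}, on $\Ev$,
\[
\sum_tY_t\ge c_1\theta\,\sM-\tfrac18\theta^2(\sQ+\sV)-2K-C\theta^{-2}\Lambda .
\]
With \eqref{path}, this gives
\begin{gather}\label{almost}
c_1\theta\,\sM+\tfrac38\theta^2\sV+\theta^2\sQ\le69\theta^2\sQ+C\theta^{-2}\Lambda .
\end{gather}

The summands of $\sQ$, $\sM$ and $\sV$ lie in $[0,29s]$. Apply the second part of the lemma to each of them along $\F_0,\F_2,\dots$, and use \eqref{excite} with $\varepsilon=1/2400$. We get
\[
\sQ\le4C_\varepsilon\sM+4\varepsilon\sV+C\Lambda .
\]
Now fix $\theta=\min\{1/(1024K^2),\,c_1/(276C_\varepsilon)\}$. This is legitimate because $C_\varepsilon$ depends on neither $\theta$ nor $R$. Then $69\theta^2\sQ\le c_1\theta\,\sM+\frac18\theta^2\sV+C\Lambda$, and \eqref{almost} yields
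\begin{gather}\label{key}
\sQ+\sV\le C\Lambda .
\end{gather}

\medskip\noindent
\textbf{Step 6. The confidence ellipsoid.}
Since $|a_k-b_k^\circ|\le2K$, we have $(x_k^2\wedge1)(a_k-b_k^\circ)^2\le4K^2(e_k^\circ)^2$. By Jensen's inequality and \eqref{equiv},
\[
\sum_k\hat I_{jk}(\hat B_{jk}-b_k^\circ)^2\le16K^2(\sQ+\sV).
\]
By \eqref{round} and $\hat I_{jk}\le n$, we also have $\sum_k\hat I_{jk}(b_k-b_k^\circ)^2\le4K^2s$. With \eqref{key}, this proves \eqref{ellipsoid}.

\medskip\noindent
\textbf{Step 7. Most observations are used.}
Assume $n\ge C\Lambda$ with $C$ large. Then $pe^{-n}\le\delta/2$, so we may also assume \eqref{tv}.

An alarm at time $t$ implies $|Z_{t+1,j}|>\tau R|Z_{t,j}|$. We know that
\[
|Z_{t+1,j}|\le\sqrt K\sigma_{t+1,j}\le\sqrt K\,e^{J_{t,j}+J_{t+1,j}}\sigma_{t-1,j},\qquad|Z_{t,j}|\ge e^{-\xi_{t,j}}\sigma_{t-1,j}.
\]
So an alarm forces $J_{t,j}+J_{t+1,j}+\xi_{t,j}\ge\log(\tau R/\sqrt K)$. For $R>\sqrt K/\tau$, \eqref{tv} gives
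\[
\sum_t\ell_t\le\frac{C_1n}{\log(\tau R/\sqrt K)} .
\]

Next, $\omega_tV_t=w_t(1-\omega_t)$. By \eqref{budget}, an alarm multiplies the budget by at least $1/2$. A step without alarm multiplies it by at least $\exp\{\theta^2(1-\omega_t)/24\}$. The final budget is at most $1+n$, because $\omega_tV_t\le1$. Taking logarithms,
\[
\sum_t(1-\omega_t)\le25\,\theta^{-2}\Bigl(\sum_t\ell_t+\log(1+n)\Bigr).
\]
Fix $R$ so that $\log(\tau R/\sqrt K)=2000\,C_1\theta^{-2}$. For $n$ larger than a constant, at most $n/20$ times then have $\omega_t<1/2$.

Call $t$ \emph{inflated} if $h_t>R(1+|Z_{t,j}|)$ and $\sigma_{t,j}\le\varsigma_0h_t$. At such a time \eqref{scale} is an equality, and $\sum_k|b_kx_k|\le1/16$. We have $|\beta x_k|\wedge1\le|e_k(\beta)|+|e_k^\circ|+|b_k^\circ x_k|$, so \eqref{equiv} gives
\[
\frac1{32}\le12(Q_t+V_t)+\frac3{256}.
\]
Hence $Q_t+V_t\ge1/768$. By \eqref{key} and the lower bound on $n$, at most $n/20$ inflated times have $\omega_t\ge1/2$.

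Assumption \ref{A3} gives $1+|Z_{t,j}|\le\sqrt{2K}\sigma_{t,j}$. Thus all but $n/10$ of the times in $\T$ satisfy $\omega_t\ge1/2$ and $h_t\le C_2\sigma_{t,j}$, where $C_2=\max\{R\sqrt{2K},1/\varsigma_0\}$. For each $k$, at least $(n-1)/2-n/4\ge n/5$ times in $\T$ satisfy $Z_{t,k}^2\ge\nu_{jk}\sigma_{t,j}^2$. It follows that $\hat I_{jk}\ge n\nu_{jk}/(20C_2^2)$, which completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:vis}.}

We work on the event \eqref{tv}.

\medskip\noindent
\textbf{Part (a).} At least $7n/8$ times have $\xi_{t,k}\le8C_1$. At these times $Z_{t,k}^2\ge e^{-16C_1}$, because $\sigma_{t-1,k}\ge1$. At least $3n/4$ of them also have $\sigma_{t,j}\le\bar\sigma$.

\medskip\noindent
\textbf{Part (b).} We may assume $(F^L)_{kj}>0$. Let $\mathsf P$ be the probability on sequences $k=i_0,i_1,\dots,i_L=j$ that is proportional to $\prod_{l<L}F_{i_li_{l+1}}$. By Assumption \ref{A3},
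\[
Z_{t,i}^2\ge e^{-2\xi_{t,i}}\sigma_{t-1,i}^2\ge e^{-2\xi_{t,i}}\sum_{i'}F_{ii'}Z_{t-1,i'}^2 .
\]
For $t>L$, iterate this $L$ times, keep the sequences that end at $j$, and apply the first inequality once more. This gives
\[
Z_{t,k}^2\ge(F^L)_{kj}\ \mathsf P\Bigl[\exp\Bigl(-2\sum_{l=0}^L\xi_{t-l,i_l}\Bigr)\Bigr]\,\sigma_{t-L-1,j}^2 .
\]
By Jensen's inequality and the definition of $J$,
\[
\frac{Z_{t,k}^2}{\sigma_{t,j}^2}\ge(F^L)_{kj}\,e^{-2X_t},\qquad
X_t=\sum_{l=0}^L\bigl(\mathsf P[\xi_{t-l,i_l}]+J_{t-l,j}\bigr)\ge0 .
\]
The probability $\mathsf P$ does not depend on $t$, so \eqref{tv} gives $\sum_{t=L+1}^nX_t\le2C_1(L+1)n$. Therefore at least $n-L-n/8\ge3n/4$ times have $X_t\le16C_1(L+1)$. The claim follows with $c=e^{-32C_1}$.

\medskip\noindent
\textbf{Part (c).} Let $r_{t,jk}=Z_{t,k}^2/\sigma_{t,j}^2$. Because both the rows and the columns of $P$ sum to one,
\[
\sum_{j,k}P_{jk}\log\frac1{r_{t,jk}}=\sum_j\log\frac{\sigma_{t,j}^2}{Z_{t,j}^2}\le2\sum_j(J_{t,j}+\xi_{t,j}).
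\]
By Assumption \ref{A3}, $\sum_kP_{jk}(\log r_{t,jk})^+\le\sum_kP_{jk}r_{t,jk}\le K$. Adding these bounds and summing over $t$,
\[
\sum_{j,k}P_{jk}\sum_{t=1}^n\Bigl(\log\frac1{r_{t,jk}}\Bigr)^+\le(2C_1+K)np .
\]
If $\nu_{jk}<1$, then at least $n/4$ times have $r_{t,jk}\le\nu_{jk}$. So the inner sum is at least $\frac n4\log(1/\nu_{jk})$, and the claim follows. \qed

\medskip
For the upper bounds below, we use Lemma \ref{lem:growth}, Proposition \ref{prop:vis}, and Proposition \ref{prop:main} with $\delta/2$ in place of $\delta$. Since $n\ge C\Lambda$, they hold together with probability at least $1-\delta$.

\subsection{Proof of Proposition \ref{prop:recip}.}

\textbf{Part (a).} Proposition \ref{prop:vis}(b) with $L=1$ gives $\hat I_{jk}\ge cgn$ whenever $B_{jk}\ne0$. So the entries set to zero by $\check B$ are estimated without error. Apply \eqref{ellipsoid} to the others.

\medskip\noindent
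\textbf{Part (b).} Let $\epsilon^2=\log(p/s)/(200gn)$, so that $s^3\epsilon^2\le1$. Let $S\subset\{7,\dots,p\}$ be empty or of size $s$. Define a model $\Prob_S$ by $B_{1k}=\epsilon$ for $k\in S$, with all other entries of $B$ zero. With $H_t=1+4\sum_{i\le6}Z_{t,i}^2$, its volatilities are
\[
\sigma_{t,1}^2=H_t+s\epsilon^2\sum_{k\in S}Z_{t,k}^2,\qquad
\sigma_{t,i}^2=H_t\ \ (2\le i\le6),\qquad
\sigma_{t,k}^2=1+gZ_{t,1}^2+Z_{t,k}^2\ \ (k\ge7).
\]
Each of these models belongs to the class.

Let $W_t=\sum_{i=2}^6\eta_{t,i}^2\sim\chi^2_5$. Then $H_t\ge4H_{t-1}W_t$ and $\E W_t^{-2}=1/3$, so $\|1/H_t\|_{L^2}\le2^{-t}$ under every $\Prob_S$. Put $r_t=\max_{k\ge7}\|Z_{t,k}^2/H_t\|_{L^2}$. Since $\|\eta_{t,k}^2/W_t\|_{L^2}=1$ for $k\ge7$,
\[
r_t\le\tfrac14\bigl(2^{1-t}+g/4+r_{t-1}\bigr),\qquad r_0=0 .
\]
By induction, $r_t\le g+2^{-t}\le2$.

The models $\Prob_S$ and $\Prob_\emptyset$ differ only in the first equation. Let $\mu_t=\epsilon\sum_{k\in S}Z_{t,k}$ and $v_t=s\epsilon^2\sum_{k\in S}Z_{t,k}^2/H_t$. The cross terms in $\E_S[\mu_t^2/H_t]$ vanish by symmetry of the $\eta_{t,k}$. The chain rule and the formula for Gaussian divergences give
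\[
\KL(\Prob_S\|\Prob_\emptyset)\le\sum_{t=1}^{n-1}\E_S\Bigl[\frac{\mu_t^2}{2H_t}+\frac{v_t^2}4\Bigr]
\le\sum_{t=1}^{n-1}\Bigl(\frac{s\epsilon^2r_t}2+\frac{s^4\epsilon^4r_t^2}4\Bigr)
\le s\epsilon^2(gn+1)\le\frac{s\log(p/s)}{100}.
\]

We use two standard facts. First, a set of size $m\ge4s$ has $M$ subsets of size $s$ whose pairwise symmetric differences exceed $s/2$, with $\log M\ge0.233\,s\log(m/s)$ \cite[Lemma 4.10]{Mas}. Second, suppose that $M\ge2$, that $M+1$ parameters are pairwise at distance at least $2r$, and that $\KL(\Prob_i\|\Prob_0)\le\frac1{10}\log M$ for $1\le i\le M$. Then every estimator has error at least $r$ with probability at least $1/7$ under some $\Prob_i$ \cite[Theorem 2.5]{Tsy}.

Take $m=p-6$. Since $p\ge16s$, we get $M\ge2$ and $\log M\ge0.17\,s\log(p/s)$. The second fact, with $\Prob_0=\Prob_\emptyset$ and $r^2=s\epsilon^2/8$, proves the claim. \qed

\subsection{Proof of Proposition \ref{prop:cycle}.}

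\textbf{Part (a).} Write $L=L_{jk}$. If $L\le n/8$, then $(F^L)_{kj}\ge K^{-L}$, so $\hat I_{jk}\ge nC^{-(L+1)}$. The bound follows from \eqref{entry}. If $L>n/8$, it holds for $C$ large because $\tilde B_{jk}$ and $B_{jk}$ are bounded by a constant.

\medskip\noindent
\textbf{Part (b).} Give every edge the weight $1$ in $F$, except that $F_{jj}=\lambda=(4d+4)^4$. Let $\Prob_0$ be the model with $B=0$. Let $\Prob_1$ be the model whose only nonzero coefficient is $B_{jk}=\epsilon$, where $\epsilon^2=\frac14\min\{1,2^{L_{jk}}/n\}$.

Under $\Prob_0$ we have $Z_{t,i}=\sigma_{t-1,i}\eta_{t,i}$ and $\sigma_{t,j}\ge\sqrt\lambda\,\sigma_{t-1,j}|\eta_{t,j}|$. A standard Gaussian variable satisfies $\E|\eta|^{1/2}\le1$ and $\E|\eta|^{-1/2}\le2$. With $q=2\lambda^{-1/4}=1/(2d+2)$, it follows that $\E_0\sigma_{t,j}^{-1/2}\le q^t\le2^{-t}$.

Let $r_{t,i}=\E_0(|Z_{t,i}|/\sigma_{t,j})^{1/2}$. Then $r_{0,i}=0$ and $r_{t,j}\le1$. For $i\ne j$ we have $\sigma_{t-1,i}^{1/2}\le1+\sum_{i'\to i}|Z_{t-1,i'}|^{1/2}$, and therefore
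\[
r_{t,i}\le q\Bigl(2^{1-t}+\sum_{i'\to i}r_{t-1,i'}\Bigr).
\]
Let $L(i)$ be the directed distance from $j$ to $i$. An edge $i'\to i$ has $L(i')\ge L(i)-1$. Induction on $t$ gives $r_{t,i}\le2^{-L(i)}+2^{-t}$.

Since $F_{jk}=1$, we have $|Z_{t,k}|\le\sigma_{t,j}$. Hence
\[
\KL(\Prob_0\|\Prob_1)=\frac{\epsilon^2}2\sum_{t=1}^{n-1}\E_0\frac{Z_{t,k}^2}{\sigma_{t,j}^2}
\le\frac{\epsilon^2}2\sum_{t=1}^{n-1}r_{t,k}\le\frac{\epsilon^2}2\bigl(n2^{-L_{jk}}+1\bigr)\le\frac14 .
\]
By Pinsker's inequality, the total variation distance between the two models is less than $1/2$. So every estimator errs by at least $\epsilon/2$ with probability at least $1/4$ in one of them. \qed

\subsection{Proof of Proposition \ref{prop:regular}.}

Let $P_{jk}=1/s$ on the $ps$ edges, and $P_{jk}=0$ elsewhere. This matrix is doubly stochastic and $P\le KF$. By Proposition \ref{prop:vis}(c) and Markov's inequality, at most a fraction $\epsilon/2$ of the edges have $\nu_{jk}<e^{-2C/\epsilon}$. By \eqref{oracle}, at most a fraction $\epsilon/2$ have
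\[
\nu_{jk}(\hat B_{jk}-B_{jk})^2>\frac{2C\log(pn/\delta)}{\epsilon n}.
\]
Every other edge satisfies the claimed bound, after enlarging $C$. \qed

\begin{thebibliography}{99}
\bibitem{BM} S.~Basu and G.~Michailidis. Regularized estimation in sparse high-dimensional time series models. \emph{Annals of Statistics} 43, 2015.
\bibitem{BHL} I.~Berkes, L.~Horv\'ath and S.~Ling. Estimation in nonstationary random coefficient autoregressive models. \emph{Journal of Time Series Analysis} 30, 2009.
\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning} 66, 2007.
\bibitem{CSY} J.~Chen, N.~Shi and X.~Yue. Causal discovery from heteroscedastic stochastic dynamical systems under imperfect physical models. arXiv:2602.04907, 2026.
\bibitem{DH} F.~M.~Dekking and B.~Host. Limit distributions for minimal displacement of branching random walks. \emph{Probability Theory and Related Fields} 90, 1991.
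\bibitem{EK} T.~van Erven and W.~M.~Koolen. MetaGrad: multiple learning rates in online learning. \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem{FTM} M.~K.~S.~Faradonbeh, A.~Tewari and G.~Michailidis. Finite time identification in unstable linear systems. \emph{Automatica} 96, 2018.
\bibitem{FZ} C.~Francq and J.-M.~Zako\"ian. Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models. \emph{Econometrica} 80, 2012.
\bibitem{GSE} P.~Gaillard, G.~Stoltz and T.~van Erven. A second-order bound with excess losses. \emph{Conference on Learning Theory}, 2014.
\bibitem{GLL} S.~Guo, D.~Li and M.~Li. Strict stationarity testing and GLAD estimation of double autoregressive models. \emph{Journal of Econometrics} 211, 2019.
\bibitem{HM} S.~Halder and G.~Michailidis. Robust estimation of sparse, high dimensional time series with polynomial tails. arXiv:2211.07558, 2022.
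\bibitem{HW} M.~Herbster and M.~K.~Warmuth. Tracking the best linear predictor. \emph{Journal of Machine Learning Research} 1, 2001.
\bibitem{Ling} S.~Ling. Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{Journal of the Royal Statistical Society, Series B} 67, 2005.
\bibitem{LL} S.~Ling and D.~Li. Asymptotic inference for a nonstationary double AR(1) model. \emph{Biometrika} 95, 2008.
\bibitem{LZ} L.~Liu and D.~Zhang. A Bernstein-type inequality for high dimensional linear processes with applications to robust estimation of time series regressions. arXiv:2109.10354.
\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem{Mal} C.~L.~Mallows. On some topics in robustness. Bell Telephone Laboratories memorandum, 1975.
\bibitem{Mas} P.~Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
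\bibitem{SR} T.~Sarkar and A.~Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. \emph{International Conference on Machine Learning}, 2019.
\bibitem{SMTJR} M.~Simchowitz, H.~Mania, S.~Tu, M.~I.~Jordan and B.~Recht. Learning without mixing: towards a sharp analysis of linear system identification. \emph{Conference on Learning Theory}, 2018.
\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{WT} D.~Wang and R.~S.~Tsay. Rate-optimal robust estimation of high-dimensional vector autoregressive models. \emph{Annals of Statistics} 51, 2023.
\bibitem{WLT} K.~C.~Wong, Z.~Li and A.~Tewari. Lasso guarantees for $\beta$-mixing heavy-tailed time series. \emph{Annals of Statistics} 48, 2020.
\bibitem{ZC} Y.~Zheng and G.~Cheng. Finite-time analysis of vector autoregressive models under linear restrictions. \emph{Biometrika} 108, 2021.
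\end{thebibliography}

\end{document}
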